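# THE NEGATIVE WEIGHT NEEDED TO ACCELERATE ITERATIONS ALONG THE ZHAO–LI–ZONG DIRECTION FOR THE SPLIT EQUALITY COMMON FIXED-POINT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterations for the split equality common fixed-point problem in Hilbert spaces in which every step is a real linear combination of the current and earlier search directions of the self-adaptive algorithm of Zhao, Li and Zong. The coefficients may be unbounded and may depend on the problem in any way. Suppose that the negative coefficients have total absolute value at most $V$, the coupling operator has norm at most $L$, the starting point is within distance $R$ of a solution, and $n\ge L\ge1$. For firmly nonexpansive operators, we prove that the best worst-case bound on the smallest norm of the direction within $n$ steps has order $R/(\sqrt{n/L}+\min\{V,n/L\})$. For the feasibility residual the best order is $R\sqrt{L/n}$ for every $V$, and this remains true for firmly quasi-nonexpansive operators. The lower bounds hold on linear problems. The algorithms attaining them use $L$ and $n$. In particular, for the fixed-point problem of one firmly nonexpansive operator, such iterations cannot improve the worst-case order $n^{-1/2}$ with nonnegative coefficients, and they need $V$ of order $n$ to reach the order $n^{-1}$.

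**Keywords.** Split equality common fixed-point problem; Lower bound; Negative step-sizes; Inertial algorithm; Halpern iteration.

## 1. INTRODUCTION

Consider real Hilbert spaces $H_1,H_2,H_3$, bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$, and operators $U$ on $H_1$ and $T$ on $H_2$ with fixed point sets $F(U)$ and $F(T)$. The split equality common fixed-point problem (SECFP) of Moudafi [1] asks for

$$x\in F(U),\ y\in F(T)\ \text{ with }\ Ax=By. \tag{1.1}$$

For $z=(x,y)$ we write

$$Gz=Ax-By,\qquad b(z)=(x-Ux,\ y-Ty),$$

$$g(z)=b(z)+G^*Gz,\qquad r(z)=\big(\|b(z)\|^2+\|Gz\|^2\big)^{1/2}.$$

Extending a method of Wang [2], Zhao, Li and Zong [3] proposed the algorithm

$$z_{k+1}=z_k-\tau_kg(z_k),\qquad \tau_k=\gamma_k\frac{r(z_k)^2}{\|g(z_k)\|^2}, \tag{1.2}$$

for firmly quasi-nonexpansive $U$ and $T$. They enlarged the choice of $\gamma_k$ from the single value $1$ to the interval $(0,2)$. Under demiclosedness and parameter conditions, they proved weak convergence of (1.2) and strong convergence of a viscosity variant. The algorithm stops when $g(z_k)=0$, and their experiments measure a quantity equivalent to $r(z_k)$. If $\max\{1,\|G\|\}\le L$ and $z_0$ is within distance $R$ of a solution, their estimates give $\min_{k\le n}r(z_k)=O(LR/\sqrt n)$.

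We ask how much can be gained by enlarging the set of admissible steps without limit. To this end, we allow all iterations

$$z_{k+1}=z_k-\sum_{i=0}^k\lambda_{k,i}\,g(z_i),\qquad \lambda_{k,i}\in\mathbb R, \tag{1.3}$$

and we call

$$V_n=\sum_{k=0}^{n-1}\sum_{i=0}^k\max\{-\lambda_{k,i},0\} \tag{1.4}$$

the *negative weight* of the first $n$ steps.

Let us recall what is known for a single firmly nonexpansive operator, where $g=I-U$. The iteration $x_{k+1}=Ux_k$ has worst-case residual of exact order $n^{-1/2}$ [4]. Lower bounds of this order are also known for Krasnoselskii–Mann iterations with variable parameters in normed spaces [5]. For monotone equations, they are known for the last iterate of methods with bounded memory and constant coefficients [6].

Halpern's iteration has residual $O(1/n)$ [7]. This is optimal among deterministic methods [8], even when derivatives are available [9]. Yoon, Ryu and Grimmer [10] characterized the predetermined arrays $(\lambda_{k,i})$ that attain the optimal constant exactly. Halpern's array contains negative entries, and negative momentum and negative step-sizes are known to help in min-max problems [11, 12]. In the different setting of smooth convex minimization, Ma and Zhang [13] proved a lower bound for heavy-ball methods with predetermined schedules. These results do not decide whether variable nonnegative coefficients with unbounded memory can beat the order $n^{-1/2}$, nor how much negative weight a given rate requires.

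We answer both questions and determine the dependence on $L$. For firmly nonexpansive $U,T$, for $n\ge L\ge1$, and under the constraint $V_n\le V$, the optimal worst-case orders for (1.3) are

$$\min_{k\le n}\|g(z_k)\|\asymp\frac{R}{\sqrt{n/L}+\min\{V,n/L\}},\qquad \min_{k\le n}r(z_k)\asymp R\sqrt{\frac Ln}. \tag{1.5}$$

The main result is the first lower bound. It says that a guarantee $\|g\|\le\varepsilon$ costs either of order $LR^2/\varepsilon^2$ steps or of order $R/\varepsilon$ negative weight. It assumes no boundedness or monotonicity of the iterates, and it holds even if the coefficients are chosen with full knowledge of the problem.

The proof rests on a new growth estimate in a complex sector for the polynomials generated by (1.3). We obtain it by an extremal-point argument of Razumikhin type, as used for delay equations [14]. The reduction of lower bounds to polynomials on a spectral set is classical (see, e.g., [15]), and it alone gives the parts of the lower bounds that do not involve $V$. The upper bounds use Nesterov's extrapolation [16] with parameters of Chambolle–Dossal type [17], followed by Halpern's iteration. Their energy estimate is a discrete relative of that of Attouch and Maingé [18] for the sum of a gradient and a cocoercive operator.

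Section 2 fixes the notation. Section 3 proves the lower bounds, and Section 4 proves the matching upper bounds. Section 5 gives two examples, one of which is a single problem that is hard for all $n$ at once.

## 2. PRELIMINARIES

We put $E=H_1\times H_2$ and denote the solution set of (1.1) by $\Gamma$. For real $\lambda$, let $\lambda^\pm=\max\{\pm\lambda,0\}$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. A complex $L^2$ space is regarded as a real Hilbert space by taking the real part of its inner product.

**Definition 2.1.** An operator $U$ on a Hilbert space is

(i) *firmly nonexpansive* if $\langle (I-U)x-(I-U)x',x-x'\rangle\ge\|(I-U)x-(I-U)x'\|^2$ for all $x,x'$, or equivalently if $2U-I$ is nonexpansive;

(ii) *firmly quasi-nonexpansive* if $F(U)\neq\emptyset$ and the inequality in (i) holds for all $x$ and all $x'\in F(U)$.

**Lemma 2.2.** [7] *Let $\Psi$ be a nonexpansive operator on a Hilbert space with a fixed point $Z^*$, and let $Z_{j+1}=\frac1{j+2}Z_0+\frac{j+1}{j+2}\Psi Z_j$. Then*

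$$\|Z_j-\Psi Z_j\|\le\frac{2\|Z_0-Z^*\|}{j+1},\qquad j\ge0.$$

## 3. THE LOWER BOUND THEOREM

In this section, $(\lambda_{k,i})$ is an arbitrary real array.

**Remark 3.1.** Algorithm (1.2) has the form (1.3) with $V_n=0$ for all choices $\gamma_k\ge0$. This stays true if one adds to each step a nonnegative combination of the earlier increments $z_j-z_{j-1}$. The viscosity algorithm of [3], with the constant contractions $f_1\equiv x_0$ and $f_2\equiv y_0$, also has the form (1.3), in general with $V_n>0$. Methods that recombine the separate parts of $g$ are outside the scope of (1.3).

With the array we associate the polynomials

$$P_0=1,\qquad P_{k+1}(q)=P_k(q)+q\sum_{i=0}^k\lambda_{k,i}P_i(q). \tag{3.1}$$

They satisfy $\deg P_k\le k$ and $P_k(0)=1$. If $g$ is linear, then $z_k=P_k(-g)z_0$. Let

$$\Sigma=\{\sigma+\mathrm i\xi:\ \sigma\ge28,\ |\xi|\le\tfrac34\sigma\}.$$

**Lemma 3.2.** *If all $\lambda_{k,i}$ are nonnegative, then*

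$$|P_n(\kappa\omega)|\le P_n(\kappa)^{\operatorname{Re}\omega}\qquad\text{for all } n\ge0,\ \kappa>0,\ \omega\in\Sigma.$$

*Proof.* After multiplying the array by $\kappa$, we may assume that $\kappa=1$. Write $\omega=\sigma+\mathrm i\xi$ and $a_k=P_k(1)$. Then $1=a_0\le a_1\le\cdots$, and $a_{k+1}=a_k$ implies $P_{k+1}=P_k$. Hence there is a continuous function $\varphi:[1,a_n]\to\mathbb C$ that is affine between consecutive points $a_k$ and satisfies $\varphi(a_k)=P_k(\omega)$. Put $\psi(a)=\varphi(a)/a$. On a nonempty interval $(a_k,a_{k+1})$, (3.1) gives

$$\varphi'(a)=\omega\sum_{i\le k}\theta_i\psi(a_i),\qquad \theta_i=\frac{\lambda_{k,i}a_i}{a_{k+1}-a_k}\ge0,\qquad\sum_{i\le k}\theta_i=1. \tag{3.2}$$

Suppose that $|\varphi(a_n)|>a_n^\sigma$. Then there is $\sigma'>\sigma$ such that $K=\max_a|\varphi(a)|a^{-\sigma'}>1$. The maximum is attained at a point $a_*>1$, say $a_*\in(a_k,a_{k+1}]$. We have $|\psi(a)|\le Ka^{\sigma'-1}$ for all $a$, with equality at $a_*$. By (3.2), except at finitely many points,

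$$|\psi'(a)|=\frac{|\varphi'(a)-\psi(a)|}{a}\le(|\omega|+1)Ka^{\sigma'-2}.$$

For $i\le k$, put $\chi_i=\psi(a_i)/\psi(a_*)$ and $\delta_i=1-(a_i/a_*)^{\sigma'-1}$. The bound on $\psi$, and the bound on $\psi'$ integrated over $[a_i,a_*]$, yield

$$|\chi_i|\le1-\delta_i,\qquad|1-\chi_i|\le\frac{|\omega|+1}{\sigma-1}\,\delta_i.$$

Since $\sigma\ge28$, we have $|\xi|(|\omega|+1)\le\frac34\sigma(\frac54\sigma+1)\le\sigma(\sigma-1)$. Therefore

$$\operatorname{Re}(\omega\chi_i)\le\sigma|\chi_i|+|\xi|\,|1-\chi_i|\le\sigma.$$

By (3.2), the left derivative of $\log|\varphi(a)|-\sigma'\log a$ at $a_*$ equals

$$\frac1{a_*}\Big(\sum_{i\le k}\theta_i\operatorname{Re}(\omega\chi_i)-\sigma'\Big)<0.$$

This contradicts the maximality at $a_*$. □

**Lemma 3.3.** *For every real array, every $n\ge0$ and every $\kappa>0$, there is a number $a\ge1$ such that*

$$P_n(\kappa)\ge(2-e^{\kappa V_n})\,a\qquad\text{and}\qquad|P_n(\kappa\omega)|\le a^{\operatorname{Re}\omega}e^{\kappa|\omega|V_n}\quad(\omega\in\Sigma).$$

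*Proof.* For $k\ge j$, define

$$P_{j,j}=1,\qquad P_{k+1,j}=P_{k,j}+q\sum_{i=j}^k\lambda^+_{k,i}P_{i,j},$$

and put $a_k=P_{k,0}(\kappa)$. The sequence $\{a_k\}$ is nondecreasing with $a_0=1$, and induction on $k$ gives $a_jP_{k,j}(\kappa)\le a_k$. Let $\omega\in\Sigma\cup\{1\}$, $\sigma=\operatorname{Re}\omega$ and $q=\kappa\omega$. Then

$$|P_{k,j}(q)|\le(a_k/a_j)^\sigma. \tag{3.3}$$

For $\omega=1$ this has just been shown. For $\omega\in\Sigma$ it follows from Lemma 3.2, applied to the array $(\lambda^+_{k,i})$ started at the index $j$.

Treating the negative terms of (3.1) as a forcing term, we obtain by linearity

$$P_k=P_{k,0}-q\sum_{j<k}P_{k,j+1}\sum_{i\le j}\lambda^-_{j,i}P_i.$$

Put $\epsilon_k=|P_k(q)-P_{k,0}(q)|/a_k^\sigma$. For $i\le j$, we have $|P_i(q)|\le(1+\epsilon_i)a_{j+1}^\sigma$. So (3.3) gives

$$\epsilon_k\le|q|\sum_{j<k}\sum_{i\le j}\lambda^-_{j,i}(1+\epsilon_i).$$

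It follows by induction that

$$1+\epsilon_k\le1+\sum_{j<k}|q|(V_{j+1}-V_j)e^{|q|V_j}\le e^{|q|V_k}.$$

Both assertions follow with $a=a_n$. □

We now construct the spectrum of the hard problems. Fix $L\ge1$, an integer $n\ge L$ and $h\in(0,\frac12]$. Put

$$m=\frac nL,\qquad q(s)=\frac{e^{hs}-1}2,\qquad\kappa=q(1)\in\Big[\frac h2,h\Big].$$

Let $\mu_1$ be the image of the probability measure $\frac2\pi(1+\xi^2)^{-2}d\xi$ on $\mathbb R$ under $\xi\mapsto q(\mathrm i\xi)$. It is carried by the circle $|1+2q|=1$.

Let $\ell_0,\dots,\ell_{n+1}$ be the Lagrange basis polynomials of the nodes

$$\nu_j=-\frac{L^2}4\Big(1-\cos\frac{j\pi}{n+1}\Big)\in\Big[-\frac{L^2}2,0\Big],\qquad0\le j\le n+1.$$

Let $\mu_2$ be the probability measure on these nodes with masses proportional to $|\ell_j(2)|$. We write $\|f\|_\mu^2=\int|f|^2d\mu_1+\int|f|^2d\mu_2$.

**Lemma 3.4.** *Every polynomial $f$ of degree at most $n+1$ satisfies*

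$$|f(q(s))|\le e^{8m}\|f\|_\mu\qquad(0\le\operatorname{Re}s\le1/h), \tag{3.4}$$

$$\frac1{2\pi}\int_{\mathbb R}\frac{|f(q(\mathrm i\xi))|}{(1+\xi^2)^{3/2}}\,d\xi\le\frac12\|f\|_\mu, \tag{3.5}$$

$$|f(\kappa)|\le4e^{8mh}\|f\|_\mu. \tag{3.6}$$

*Proof.* Let $\Theta$ be the Chebyshev polynomial of degree $n+1$. Then $\Theta(1+4\nu_j/L^2)=(-1)^j$, which is also the sign of $\ell_j(2)$. Since $1+8/L^2\le\cosh(4/L)$, interpolation gives

$$\sum_j|\ell_j(2)|=\Theta(1+8/L^2)\le e^{4(n+1)/L}\le e^{8m}.$$

All nodes are nonpositive, so $|\ell_j(q)|\le|\ell_j(2)|$ for $|q|\le2$. Hence $|f(q)|\le e^{8m}\int|f|\,d\mu_2$ for $|q|\le2$. This proves (3.4), because $|q(s)|\le(e+1)/2<2$ in the strip.

By the Cauchy–Schwarz inequality, the left side of (3.5) is at most $\frac1{2\pi}\sqrt{\pi/2}\,\sqrt\pi\,\|f\|_\mu$. This proves (3.5).

Finally, apply Cauchy's formula at $s=1$ to $f(q(s))e^{-8mhs}(1+s)^{-2}$ in the strip $0\le\operatorname{Re}s\le1/h$. The integrand is $O(|s|^{-3})$ at infinity. By (3.5), the left line contributes at most $\frac12\|f\|_\mu$. By (3.4) and $1/h\ge2$, the right line contributes at most $\frac1{2\pi}\|f\|_\mu\int(1+\xi^2)^{-1}d\xi=\frac12\|f\|_\mu$. This proves (3.6). □

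**Lemma 3.5.** *There is an absolute constant $\delta>0$ with the following property. If $h\le1/3000$, $mh^2\le1$ and $hV_n\le1/4$, then*

$$\|qP_k(q)\|_\mu\ge\delta h\qquad(0\le k\le n).$$

*Proof.* Put $f(q)=qP_k(q)$ and $\varepsilon=\|f\|_\mu/h$. We may assume that $\varepsilon\le1$. Let $a\ge1$ be given by Lemma 3.3 for $P_k$ and $\kappa$. Since $\kappa V_k\le1/4$, we have $P_k(\kappa)\ge a/2$, and so $f(\kappa)\ge ha/4$. Now (3.6) gives $a\le16e^{8mh}$, whence

$$h\log a\le10. \tag{3.7}$$

Consider the entire function

$$\Phi(s)=h^{-1}a^{-s}f(q(s)).$$

It satisfies $\Phi(1)\ge1/4$. Put $\sigma_1=1/(100h)\ge30$. By (3.4),

$$|\Phi(s)|\le e^{8/h^2}=e^{80000\,\sigma_1^2}\qquad(0\le\operatorname{Re}s\le\sigma_1). \tag{3.8}$$

Next, let $s=\sigma+\mathrm i\xi$ with $30\le\sigma\le\sigma_1$ and $|\xi|\le\frac23\sigma$, and put

$$\omega=\frac{q(s)}\kappa=\frac{e^{hs}-1}{e^h-1}.$$

Using $|e^u-1-u|\le|u|^2$ for $|u|\le1$, we get

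$$|\omega-s|\le2h|s|^2\le3h\sigma^2\le0.03\,\sigma.$$

Thus $\operatorname{Re}\omega\ge0.97\sigma$ and $|\operatorname{Im}\omega|\le0.7\sigma$, so $\omega\in\Sigma$. Also $|\omega|\le2\sigma$. Lemma 3.3 and (3.7) give

$$|\Phi(s)|\le|\omega|\,a^{|\omega-s|}e^{|\omega|/4}\le2\sigma e^{30\sigma^2+\sigma/2}\le e^{31\sigma^2}. \tag{3.9}$$

Let $\mathcal C$ be the contour, symmetric about the real axis, whose upper half is the polygonal line

$$30\ \to\ 30+20\mathrm i\ \to\ \sigma_1+\tfrac23\sigma_1\mathrm i\ \to\ \sigma_1+\mathrm i\infty.$$

On the segment from $30-20\mathrm i$ to $30+20\mathrm i$, (3.9) bounds $|\Phi(s)e^{s^3}|$ by an absolute constant. On the rest of $\mathcal C$, we have $\operatorname{Re}s^3=\sigma^3-3\sigma\xi^2\le-\sigma^3/3$. Using (3.9) on the oblique segments and (3.8) on the half-lines, we find there

$$|\Phi(s)e^{s^3}|\le\exp(80000\,\sigma^2-\sigma^3/3).$$

Consequently $|\Phi(s)e^{s^3}|\le C_1$ on all of $\mathcal C$, where $C_1$ is an absolute constant. Since $|ds|\le2|d\xi|$ on $\mathcal C$, we also have

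$$\frac1{2\pi}\int_{\mathcal C}\frac{|ds|}{|1+s|^2|s-1|}\le1.$$

For $M>0$, apply Cauchy's formula at $s=1$ to $\Phi(s)e^{s^3-Ms}(1+s)^{-2}$ in the region between the imaginary axis and $\mathcal C$. The integrand is $O(|s|^{-3})$ at infinity in this region. On the imaginary axis, $|a^{-s}e^{s^3-Ms}|=1$, so (3.5) applies. On $\mathcal C$, we have $|e^{-Ms}|\le e^{-30M}$. We obtain

$$\frac{e^{1-M}}{16}\le\frac\varepsilon2+C_1e^{-30M}.$$

Fix an absolute $M\ge1$ such that $C_1e^{-30M}\le e^{1-M}/32$. Then $\varepsilon\ge\delta:=e^{1-M}/16$. □

**Theorem 3.6.** *Let $L\ge1$, $V\ge0$, $R>0$, and let $n\ge L$ be an integer. There exist an SECFP with linear firmly nonexpansive $U,T$, with $\|G\|\le L$ and $0\in\Gamma$, and a point $z_0$ with $\|z_0\|=R$, such that the following holds for $0\le k\le n$.*

(i) *Every sequence (1.3) with $V_n\le V$ satisfies*

$$\|g(z_k)\|\ge\frac{cR}{\sqrt{n/L}+\min\{V,n/L\}}.$$

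(ii) *Every sequence (1.3), whatever its negative weight, satisfies $r(z_k)\ge cR\sqrt{L/n}$.*

*Proof.* For $h\in(0,\frac12]$ and $\rho\in[0,\frac12]$, take $H_1=L^2(\mu_1)$, $H_2=L^2(\mu_2)$ and $H_3=H_1\times H_2$. With $q$ denoting the independent variable, define

$$Ux=(1+q)x,\qquad T=I,\qquad Ax=(\sqrt\rho\,x,\ 0),\qquad By=(0,\ \sqrt{\rho-q}\;y).$$

The operator $2U-I$ is an isometry, so $U$ is firmly nonexpansive. Moreover,

$$\|G\|^2\le\rho+L^2/2\le L^2,\qquad g(z)=(\rho-q)z.$$

Let both components of $z_0$ be the constant function $R/2$. Then $\|z_0\|^2=R^2/2$ and $z_k=P_k(q-\rho)z_0$. We use two choices of the parameters.

First, take $\rho=0$ and $h=1/(3000(\sqrt m+V))$. If $V_n\le V$, Lemma 3.5 gives

$$\|g(z_k)\|=\frac R2\|qP_k(q)\|_\mu\ge\frac{cR}{\sqrt m+V}. \tag{3.10}$$

Second, take $h=1/(2m)$ and $\rho=\kappa\ge1/(4m)$. The polynomial $f(q)=P_k(q-\kappa)$ satisfies $f(\kappa)=1$. So (3.6) gives $\|z_k\|=\frac R2\|f\|_\mu\ge e^{-4}R/8$ for every array. Since $\operatorname{Re}q\le0$ on both supports,

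$$\|g(z_k)\|\ge\kappa\|z_k\|\ge\frac{cR}m,\qquad r(z_k)\ge\|Gz_k\|\ge\sqrt\kappa\,\|z_k\|\ge\frac{cR}{\sqrt m}. \tag{3.11}$$

Now form the orthogonal direct sum of the two problems. Its starting point has norm $R$, and (1.3) acts on each summand with the same array. Hence the final bounds in (3.10) and (3.11) hold for the sum. They imply (i) and (ii). □

We made no attempt to optimize $c$, and the value given by the proof is extremely small. The next statement concerns one operator without coupling, so that $g=I-U$.

**Corollary 3.7.** *For all $n\ge1$, $V\ge0$ and $R>0$, there exist a linear firmly nonexpansive operator $U$ on a separable Hilbert space and a point $x_0$ of norm $R$ with the following property. Every sequence*

$$x_{k+1}=x_k-\sum_{i\le k}\lambda_{k,i}(x_i-Ux_i) \tag{3.12}$$

*with $V_n\le V$ satisfies $\min_{k\le n}\|x_k-Ux_k\|\ge cR/(\sqrt n+V)$.*

*Proof.* Take $L=1$ and $h=1/(3000(\sqrt n+V))$. Then $|1+2q|\le1$ on the supports of both measures. So multiplication by $1+q$ is firmly nonexpansive on $L^2(\mu_1)\times L^2(\mu_2)$. Take it as $U$, let $x_0\equiv R/\sqrt2$, and apply Lemma 3.5. □

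## 4. THE UPPER BOUND THEOREMS

Throughout this section we assume that $n\ge L\ge\max\{1,\|G\|\}$ and that $\|z_0-z^*\|\le R$ for some $z^*\in\Gamma$. Unlike (1.2), the algorithms below use the bound $L$ and the horizon $n$.

**Algorithm 4.1.** Put

$$\tau=\frac1{32L^2},\qquad\eta=\frac L{40n},\qquad t_k=1+\eta k,\qquad\beta_k=\frac{t_k-1}{t_{k+1}}.$$

Starting from $w_0=z_0$ and $p_0=0$, compute

$$\begin{cases}w_{k+1}=z_k-\tau g(z_k),\\ d_{k+1}=w_{k+1}-w_k,\\ p_{k+1}=\beta_kd_{k+1},\\ z_{k+1}=w_{k+1}+p_{k+1}.\end{cases}$$

**Remark 4.2.** We have $d_{k+1}=p_k-\tau g(z_k)$ and $z_{k+1}-z_k=p_{k+1}-\tau g(z_k)$. By induction, Algorithm 4.1 has the form (1.3) with $V_n=0$. Also $\eta\le1/40$ and $t_{n+1}\le2L$.

For $t\ge1$, we equip $E\times E$ with the equivalent Hilbert norm

$$\|(w,p)\|_t^2=\|w+tp\|^2+t(t+1)\|p\|^2+\tau t(2t-1)\|Gw\|^2.$$

**Lemma 4.3.** *Let $1\le t\le t'\le\min\{t+\frac18,2L\}$ and $w,p,b\in E$. Put*

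$$z=w+p,\quad g=b+G^*Gz,\quad d=p-\tau g,\quad w'=w+d,\quad p'=\frac{t-1}{t'}\,d.$$

*Then*

$$\|(w',p')\|_{t'}^2+t\|d\|^2+\frac{\tau t'}2\|Gw'\|^2\le\|(w,p)\|_t^2-\tau t\big(\|Gz\|^2+2\langle b,z\rangle-\|b\|^2\big). \tag{4.1}$$

*Proof.* Since $w'+t'p'=w+tp-t\tau g$ and $w+tp=z+(t-1)p$, we have

$$\begin{aligned}\|w'+t'p'\|^2+t^2\|d\|^2={}&\|w+tp\|^2+t^2\|p\|^2-2\tau t\langle g,z\rangle\\&-2\tau t(2t-1)\langle g,p\rangle+2\tau^2t^2\|g\|^2.\end{aligned} \tag{4.2}$$

Here $\langle g,z\rangle=\langle b,z\rangle+\|Gz\|^2$. The two parts of $\langle g,p\rangle$ satisfy

$$-2\langle Gz,Gp\rangle\le\|Gw\|^2-\|Gz\|^2,\qquad-2\tau t(2t-1)\langle b,p\rangle\le t\|p\|^2+4\tau^2t^3\|b\|^2.$$

From $w'=z-\tau g$, $\tau L^2\le\frac12$ and $2\langle b,g\rangle\le\frac12\|g\|^2+2\|b\|^2$, we get

$$\|Gw'\|^2=\|Gz\|^2-2\tau\langle g-b,g\rangle+\tau^2\|Gg\|^2\le\|Gz\|^2-\tau\|g\|^2+2\tau\|b\|^2.$$

Multiply the last inequality by $2\tau t^2$ and add it to (4.2). Since $4\tau^2(t^3+t^2)\le\tau t$, we find that

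$$\|w'+t'p'\|^2+t^2\|d\|^2+2\tau t^2\|Gw'\|^2$$

is at most the right side of (4.1). It is at least the left side of (4.1), because

$$t'(t'+1)\|p'\|^2\le\Big(1+\frac1t\Big)(t-1)^2\|d\|^2\le(t^2-t)\|d\|^2$$

and $t'(2t'-1)+t'/2\le2(t'-\frac18)^2\le2t^2$. □

**Theorem 4.4.** *Let $\{z_k\}$ be generated by Algorithm 4.1.*

(i) *If $U,T$ are firmly quasi-nonexpansive, then $\min_{k\le n}r(z_k)\le CR\sqrt{L/n}$.*

(ii) *If $U,T$ are firmly nonexpansive, then also $\min_{k\le n}\|g(z_k)\|\le CR\sqrt{L/n}$.*

*Proof.* (i) Apply Lemma 4.3 with $(w,p)=(w_k-z^*,p_k)$, $b=b(z_k)$, $t=t_k$ and $t'=t_{k+1}$. We have $Gz^*=0$ and $\langle b(z_k),z_k-z^*\rangle\ge\|b(z_k)\|^2$. So the bracket in (4.1) is at least $r(z_k)^2$. Since $\|(z_0-z^*,0)\|_1^2\le2R^2$, summation gives

$$\|(w_k-z^*,p_k)\|_{t_k}^2\le2R^2\quad(k\le n+1),\qquad\sum_{k=0}^nt_k\big(\|d_{k+1}\|^2+\tau r(z_k)^2\big)\le2R^2. \tag{4.3}$$

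As $\sum_{k\le n}t_k\ge\eta n^2/2=Ln/80$, assertion (i) follows.

(ii) For $k\ge1$, put $D_k=(d_k,\,p_k-p_{k-1})$ and $N_k=\|D_k\|_{t_k}$. For $1\le k\le n$, apply Lemma 4.3 with

$$(w,p)=D_k,\qquad b=b(z_k)-b(z_{k-1}),\qquad t=t_k,\qquad t'=t_{k+1}.$$

Then $z=z_k-z_{k-1}$, $d=d_{k+1}-d_k$, $w'=d_{k+1}$ and $p'=\beta_kd$. By firm nonexpansiveness, the bracket in (4.1) is nonnegative. Put $X=\|(w',p')\|_{t'}$. We have $t'\|p'\|^2\le t\|d\|^2$ and

$$X^2\le2\|w'\|^2+4t'^2\|p'\|^2+2\tau t'^2\|Gw'\|^2.$$

Hence (4.1) yields

$$\Big(1+\frac1{4t'}\Big)X^2\le N_k^2+\frac{\|d_{k+1}\|^2}{2t'}. \tag{4.4}$$

Next, $D_{k+1}=(w',p')+(0,(\beta_k-\beta_{k-1})d_k)$, where $\beta_k-\beta_{k-1}=\eta(1+\eta)/(tt')$. Since $\|(0,v)\|_{t'}\le\sqrt3\,t'\|v\|$ and $\eta\le1/40$, we get $N_{k+1}\le X+\|d_k\|/t'$. Young's inequality gives

$$N_{k+1}^2\le\Big(1+\frac1{16t'}\Big)X^2+\frac{17\|d_k\|^2}{t'}.$$

Because $(1+\frac1{8t'})(1+\frac1{16t'})\le1+\frac1{4t'}$, it follows from (4.4) that

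$$\Big(1+\frac1{8t'}\Big)N_{k+1}^2\le N_k^2+\frac{20}{t'}\big(\|d_k\|^2+\|d_{k+1}\|^2\big).$$

We multiply by $t^2$ and use $t^2(1+\frac1{8t'})\ge t'^2+t'(\frac18-\frac94\eta)\ge t'^2+\frac{t'}{16}$. This gives

$$t_{k+1}^2N_{k+1}^2+\frac{t_{k+1}}{16}N_{k+1}^2\le t_k^2N_k^2+20t_k\big(\|d_k\|^2+\|d_{k+1}\|^2\big).$$

Since $D_1=(d_1,0)$, (4.3) gives $N_1^2\le2\|d_1\|^2\le4R^2$. Summing, and using (4.3) with $t_k\le2t_{k-1}$, we obtain

$$\sum_{k=0}^nt_{k+1}N_{k+1}^2\le CR^2.$$

Finally, $-\tau g(z_k)=(p_{k+1}-p_k)+(1-\beta_k)d_{k+1}$, and $1-\beta_k\le2/t_{k+1}$. The definition of the norm gives $t_{k+1}\|p_{k+1}-p_k\|\le N_{k+1}$ and $\|d_{k+1}\|\le2N_{k+1}$. Thus $\tau\|g(z_k)\|\le5N_{k+1}/t_{k+1}$, and

$$\tau^2\sum_{k=0}^nt_{k+1}^3\|g(z_k)\|^2\le CR^2.$$

As $\sum_{k\le n}t_{k+1}^3\ge\eta^3n^4/4\ge cL^3n$, assertion (ii) follows. □

We now spend a prescribed amount $V>0$ of negative weight.

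**Algorithm 4.5.** Put $K=\lceil n/2\rceil$ and $J=\min\{n-K,\lfloor LV\rfloor\}$. Run $K$ steps of Algorithm 4.1, omitting the last extrapolation, so that $z_K=w_K$. With $t=t_K$ and $\beta=1-1/t$, define

$$\Psi(w,p)=(w+d,\ \beta d),\qquad\text{where } d=p-\tau g(w+p).$$

Starting from $Z_0=(w_K,0)$, compute

$$Z_{j+1}=\frac1{j+2}Z_0+\frac{j+1}{j+2}\Psi Z_j,\qquad0\le j<J.$$

Let $z_{K+j}$ be the sum of the two components of $Z_j$, and put $z_k=z_{K+J}$ for $k>K+J$.

**Theorem 4.6.** *Algorithm 4.5 has the form (1.3) with $V_n\le V$. If $U,T$ are firmly nonexpansive, then*

$$\|g(z_n)\|\le\frac{CR}{\min\{V,n/L\}}.$$

*Proof.* The first $K$ steps have no negative coefficients. Let $S(w,p)=(w+p,\beta p)$ and $g_j=g(z_{K+j})$. Since $SZ_0=Z_0$,

$$(j+2)(Z_{j+1}-Z_0)=(j+1)\big[S(Z_j-Z_0)-\tau(g_j,\beta g_j)\big].$$

With $e_l=1+\beta+\dots+\beta^l$, it follows by induction that

$$z_{K+j}=z_K-\frac\tau{j+1}\sum_{i<j}(i+1)e_{j-i}\,g_i.$$

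The numbers $e_l$ are nondecreasing and at most $t$. Hence the step from $z_{K+j}$ to $z_{K+j+1}$ involves only $g_0,\dots,g_j$, with $\lambda_{K+j,K+j}>0$ and

$$\lambda_{K+j,K+i}=\tau(i+1)\Big(\frac{e_{j+1-i}}{j+2}-\frac{e_{j-i}}{j+1}\Big)\ge-\frac{\tau t(i+1)}{(j+1)(j+2)}\qquad(i<j).$$

Each step therefore has negative weight at most $\tau t/2\le1/L$. So $V_n\le J/L\le V$.

Lemma 4.3 with $t'=t$, applied to the difference of two arguments of $\Psi$, shows that $\Psi$ is nonexpansive for $\|\cdot\|_t$. It fixes $Z^*=(z^*,0)$. Since $\|(w,0)\|_t^2\le2\|(w,p)\|_t^2$ for all $w,p$, (4.3) gives $\|Z_0-Z^*\|_t\le2R$.

We have $(w,p)-\Psi(w,p)=(-d,\,p-\beta d)$ and $-d+t(p-\beta d)=t\tau g(w+p)$. So Lemma 2.2 yields

$$t\tau\|g(z_{K+J})\|\le\|Z_J-\Psi Z_J\|_t\le\frac{4R}{J+1}.$$

The assertion follows from $t\ge L/80$ and $J+1\ge\min\{n/2,LV\}$. □

**Corollary 4.7.** *Let $n\ge L\ge1$, $V\ge0$ and $R>0$. Consider all SECFPs with firmly nonexpansive $U,T$ and $\|G\|\le L$, together with starting points within distance $R$ of a solution. Among all rules that assign to each such instance an array with $V_n\le V$, the optimal worst-case values of $\min_{k\le n}\|g(z_k)\|$ and of $\min_{k\le n}r(z_k)$ are each given by (1.5), up to absolute constant factors. The statement for $r$ also holds for the class of firmly quasi-nonexpansive operators.*

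*Proof.* The lower bounds are Theorem 3.6. For the upper bound on $g$, use Theorem 4.4(ii) if $V\le\sqrt{n/L}$, and Theorem 4.6 otherwise. For the upper bound on $r$, use Theorem 4.4(i). □

## 5. EXAMPLES

**Example 5.1.** Let $U$ be firmly nonexpansive, with a fixed point within distance $R$ of $x_0$. The iteration of Lemma 2.2 with $\Psi=2U-I$ has the form (3.12) with

$$\lambda_{k,k}=\frac{2(k+1)}{k+2},\qquad\lambda_{k,i}=-\frac{2(i+1)}{(k+1)(k+2)}\quad(i<k).$$

Thus $V_n=\sum_{k<n}k/(k+2)\le n$, while $\|x_n-Ux_n\|\le R/(n+1)$. By Corollary 3.7, every method (3.12) with worst-case residual $O(R/n)$ needs worst-case negative weight of order at least $n$. So Halpern's iteration is optimal in its use of negative weight, up to a constant factor.

**Example 5.2.** For $j\ge1$, take the operator and the starting point of Corollary 3.7 with $n=4^j$, $V=2^j$ and $R=\sqrt6/(\pi j)$. Let $U$ and $x_0$ be their orthogonal direct sums. Then $U$ is a linear firmly nonexpansive operator on a separable Hilbert space, and $\|x_0\|=1$.

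Given any array and any $n$, put $W_n=2+\sqrt n+V_n$ and $j=\lceil\log_2W_n\rceil$. Then $n\le4^j$ and $V_n\le2^j\le2W_n$, so the $j$th summand gives

$$\|x_n-Ux_n\|\ge\frac{c}{W_n\log W_n}.$$

On this one problem, every iteration (3.12) with nonnegative coefficients therefore has residual at least $c/(\sqrt n\log n)$ for every $n\ge2$.

**Remark 5.3.** The logarithm in Example 5.2 cannot simply be deleted. The iteration $x_{k+1}=Ux_k$ has $V_n=0$ and satisfies $\sum_k\|x_k-Ux_k\|^2<\infty$ for every firmly nonexpansive $U$ with a fixed point.
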